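# Average Momentum Beyond Quadratic Losses: Exact Tracking and Sharp Window Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner can anticipate concept drift by adding the average of its last $k$ steps to each gradient update. Dereziński and Bhaskar showed that this method converges to a linearly moving comparator under the isotropic quadratic loss. Does it also converge, as they conjectured, under smooth strongly convex losses? We answer this for constant step sizes. If the losses are translates of one $L$-smooth convex function with a unique minimizer, it converges for every $k\ge3$ and every step size below $2/L$. Strong convexity is not needed, and when it holds the convergence is linear. We also find two exact thresholds for the condition number $\kappa$, in dimension at least two. For translated losses and $k=2$, some step size guarantees convergence if and only if $\kappa<25$. If the losses may change shape arbitrarily, some step size does so if and only if $\kappa<k$, and we determine the method's best worst-case rate.

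## 1 Introduction

Tracking guarantees in online learning usually charge the learner for every movement of the concept [Zin03, HW01, MBD20], unless a model of the movement is supplied [HW13]. Dereziński and Bhaskar [DB] proposed to estimate the drift from the learner's own past predictions. Their main theorem says that the resulting algorithm, Average Momentum Gradient Descent (AMGD), converges to a comparator $\theta_t$ of constant velocity when the loss is $\frac12\|\theta-\theta_t\|^2$. They conjectured an extension to smooth strongly convex losses. To our knowledge, the conjecture has remained open.

Exact tracking has since been obtained with other algorithms, for quadratic losses [BCZ24, WPS25, VSB25] and for smooth strongly convex losses driven by a known linear system with bounded trajectories [VSB26]. The closest result is that of Wu et al. [WPUS25], who track linear drift under sector-bounded gradients. These designs rely on a positive lower bound on the curvature or sector slope. Without strong convexity, recent guarantees for general drift on compact domains leave a positive error floor [KMT26].

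We show that when a loss of fixed shape moves at constant velocity, AMGD with $k\ge3$ needs no such lower bound. It tracks the unique minimizer of any smooth convex loss, over the classical step size range of gradient descent (Theorem 1). For strongly convex losses this extends to slowly changing shapes and to every comparator whose acceleration vanishes (Corollary 1). Without restrictions, however, the conjecture is false for constant step sizes. Theorems 2 and 3 give the exact condition numbers at which it fails, for $k=2$ and for arbitrarily changing shapes.

## 2 Background

At time $t$ the learner chooses $\widehat\theta_t\in\mathbb R^n$ and observes $\nabla f_t(\widehat\theta_t)$. The comparator $\theta_t$ minimizes $f_t$, and the regret is
$$R_T(\boldsymbol\theta)=\sum_{t=1}^T\big(f_t(\widehat\theta_t)-f_t(\theta_t)\big).$$
A comparator is *linear* if $\theta_t=\theta_0+tv$. The learner knows neither $\theta_0$ nor $v$.

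For $0\le\mu\le L$ and $L>0$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions $h$ with $L$-Lipschitz gradient and $\min h=h(0)=0$. The case $\mu=0$ means ordinary convexity. For $\mu>0$ we put $\kappa=L/\mu$. Up to an additive constant, we can write
$$f_t(\theta)=h_t(\theta-\theta_t),\qquad h_t\in\mathcal F_{\mu,L}.$$
We call $h_t$ the *shape* of the loss. The losses are *rigid* if $h_t=h$ for all $t$.

A convex function $F$ with $\ell$-Lipschitz gradient satisfies
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac1{2\ell}\|\nabla F(y)-\nabla F(x)\|^2. \tag{1}$$
Conversely, if finitely many points, with prescribed values and gradients, satisfy (1) for every ordered pair, then some such $F$ interpolates them [THG17].

Summing (1) over consecutive iterates and passing to the frequency domain is a standard test for convergence. It is a case of the Zames–Falb method [ZF68], brought to optimization in [LRP16], and a version for stationary methods with finite memory appears in [PVT26]. The main work below is to verify this test for all $k\ge3$ at once, at $\mu=0$, with a margin independent of $k$. Our counterexample for $k=2$ uses the roots-of-unity cycles that [GTD23] developed for the heavy-ball method; see also [SC20].

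## 3 The Algorithm

AMGD with window $k\ge2$ and constant step size $\eta>0$ is the update
$$\widehat\theta_{t+1}=\widehat\theta_t-\eta\nabla f_t(\widehat\theta_t)+\frac1k(\widehat\theta_t-\widehat\theta_{t-k}),\qquad t\ge0. \tag{2}$$
The initial window $\widehat\theta_{-k},\dots,\widehat\theta_0$ is arbitrary. We call it a *cold start* if these points coincide. The theorem of [DB] covers $h_t=\frac12\|\cdot\|^2$ and $0<\eta<1$.

Index the comparator from $t=-k$, and write
$$e_t=\widehat\theta_t-\theta_t,\qquad d_t=e_t-e_{t-1},\qquad \bar d_t=\frac1k\sum_{j=0}^{k-1}d_{t-j},\qquad g_t=\eta\nabla h_t(e_t).$$
Let $\mathbf e_t=(e_t,\dots,e_{t-k})$. For a linear comparator the velocity cancels, and (2) becomes
$$g_t=\bar d_t-d_{t+1}=e_t-e_{t+1}+\frac1k(e_t-e_{t-k}). \tag{3}$$
If $z$ denotes the forward shift, the right side has the symbol
$$a(z)=1-z+\frac{1-z^{-k}}k=(1-z)\,b(z),\qquad b(z)=1-\frac1k\sum_{j=1}^kz^{-j}.$$
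By the triangle inequality, the only zero of $b$ with $|z|\ge1$ is $z=1$. It is simple, since $b'(1)=(k+1)/2$.

Quadratic losses already limit the step size. For $h=\frac L2\|\cdot\|^2$, the sequence $e_t=z^te_0$ solves (3) whenever $z$ is real and $a(z)=\eta L$. Since $a(z)\to\infty$ as $z\to-\infty$, there is such a $z\le-1$, and convergence fails, as soon as
$$\eta L\ge a(-1)=\begin{cases}2,&k\text{ even},\\2+2/k,&k\text{ odd}.\end{cases} \tag{4}$$

## 4 Analysis

The momentum weights in (2) sum to one, so a constant velocity is never damped. This is what permits exact tracking, but it also means that a wrong velocity can be corrected only through the gradients. We show that a window of three is enough for this. For rigid losses, we measure the error in position and velocity together by
$$E_t=\eta h(e_t)+W_t,\qquad W_t=\sum_{j=0}^{k-1}\|d_{t-j}\|^2.$$
At a cold start, $E_0=\eta h(e_0)+k\|v\|^2$.

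**Theorem 1** *Let $k\ge3$ and $0<\eta<2/L$, and put $\varepsilon=\min\{1,2-\eta L\}$ and $C=10^4$. Suppose that the comparator is linear and the losses are rigid, with shape $h\in\mathcal F_{\mu,L}$ and $\mu\ge0$. Then the following hold for every initial window.*

*(a) $\sum_{t\ge0}\eta^2\|\nabla f_t(\widehat\theta_t)\|^2\le CE_0/\varepsilon$. If $h$ has a unique minimizer, then $\widehat\theta_t-\theta_t\to0$.*

*(b) If $\mu>0$, then for all $t\ge0$,*
$$\frac{\eta\mu}2\|\widehat\theta_t-\theta_t\|^2\le E_t\le\frac C\varepsilon\exp\left(-\frac{\varepsilon t}{C\,(k+1/(\eta\mu))}\right)E_0.$$

In particular, $k=3$ and $\eta=1/L$ give the rate $\exp(-\Omega(t/\kappa))$ without knowledge of $\mu$. This is the order that gradient descent achieves on a static loss. By (4), the step size range is exact for even $k$.

The proof rests on a trigonometric inequality.

**Lemma 1** *Let $k\ge3$, $1\le\ell<2$ and $|z|=1$, and put $s_j=|1-z^j|^2$. Then*
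$$D_\ell:=\frac1k\sum_{j=0}^{k-1}s_j-s_1+\frac{|a(z)|^2}\ell\ \ge\ \frac{2-\ell}{36}\max\{|b(z)|^2,s_1\}.$$

**Proof** Both sides vanish at $z=1$ and are unchanged by conjugation. So let $z=e^{i\omega}$ with $0<\omega\le\pi$, and put $x=\sin(\omega/2)$ and $X=x^2$. We have $s_1=4X$, $s_j\le j^2s_1$, $|b|\le2$ and $|b|\le\frac{k+1}2|1-z|$. Hence
$$\max\{|b|^2,s_1\}\le\min\{4,(k+1)^2X\}.$$

First suppose $X\le1/k^2$. For $1\le j<k$,
$$\frac{s_j}{s_1}=|1+z+\dots+z^{j-1}|^2=j^2-\sum_{0\le r<r'<j}s_{r'-r}\ge j^2-\frac{j^2(j^2-1)}{12}s_1\ge\frac23j^2.$$
Dropping the term $|a|^2/\ell$, we get
$$D_\ell\ge4X\left(\frac{(k-1)(2k-1)}9-1\right)\ge\frac{(k+1)^2X}{36}.$$
The last inequality is equivalent to $(k-3)(31k+43)\ge0$. This settles the first case.

Now suppose $X\ge1/k^2$. Put $c=\cos(\omega/2)$, $u=\sin(k\omega/2)$ and $w=\cos(k\omega/2)$. Summing the cosines and expanding $|a|^2$ give
$$\frac1k\sum_{j=0}^{k-1}s_j=2-\frac2k\Big(u^2+\frac{ucw}x\Big),\qquad |a|^2=4X+\frac{4u^2}{k^2}-\frac8k\,xu\,(cw-xu).$$
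Let $D_2$ be the expression $D_\ell$ at $\ell=2$. Using $c^2=(cw)^2+(1-X)u^2$, we obtain
$$\frac{D_2}2-\frac{c^2}4=\frac34(cw)^2-\frac{1+2X}{kx}\,u\,(cw)+\frac{\frac34k^2(1-X)+k(2X-1)+1}{k^2}\,u^2.$$
This quadratic form in $(cw,u)$ is nonnegative provided that
$$\frac34\Big(\frac34k^2(1-X)+k(2X-1)+1\Big)-\Big(\frac1{4X}+1+X\Big)\ge0. \tag{5}$$
The left side of (5) is concave in $X$. At $X=1$ it equals $\frac34(k-2)$. At $X=1/k^2$ it equals
$$\frac{5k^2-12k-13}{16}+\frac3{2k}-\frac1{k^2},$$
which is $5/36$ for $k=3$ and is positive for $k\ge4$. So (5) holds on the whole interval, and $D_2\ge(1-X)/2$.

Since $|a|^2=4X|b|^2$ and $\frac1\ell-\frac12\ge\frac{2-\ell}4$, it follows that
$$D_\ell\ge\frac{1-X}2+(2-\ell)X|b|^2.$$
If $X\le\frac12$, the first term is at least $\frac14$. If $X\ge\frac12$, then $|1-b|\le1/(kx)<\frac12$, so the second term is at least $(2-\ell)/8$. In both cases $D_\ell\ge4(2-\ell)/36$. ∎

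**Proof of Theorem 1** Let $F=\eta h$ and $\ell=\max\{1,\eta L\}$. Then $F$ satisfies (1), and $2-\ell=\varepsilon$.

*Step 1: a two-sided sequence.* Fix $T\ge0$. In Steps 1 and 2, we keep $d_t$ for $-k<t\le T+1$, set $d_t=0$ for $t\le-k$, and continue by $d_{t+1}=\bar d_t$ for $t>T$. We define $g_t=\bar d_t-d_{t+1}$ for all $t\in\mathbb Z$. Then $g_t=\nabla F(e_t)$ for $0\le t\le T$, and $g_t=0$ outside $[-k,T]$. By the location of the zeros of $b$, the sequence $d_t$ converges geometrically as $t\to\infty$. So its differences $d_t-d_{t-1}$ are square summable.

Define
$$I_t=2\langle g_t,d_t\rangle-\frac1\ell\|g_t-g_{t-1}\|^2,\qquad K_t=\sum_{j=0}^{k-1}\frac{k-j}k\|d_{t-j}\|^2,$$
$$Q_t=\frac1k\sum_{j=0}^{k-1}\|d_t-d_{t-j}\|^2-\|d_{t+1}-d_t\|^2+\frac1\ell\|g_t-g_{t-1}\|^2.$$
Expand $2\langle\bar d_t-d_{t+1},d_t\rangle$ using $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$. This gives
$$I_t=K_t-K_{t+1}-Q_t. \tag{6}$$

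The sequences $d_t-d_{t-j}$, $g_t$ and $g_t-g_{t-1}$ are finite linear combinations of shifts of $d_t-d_{t-1}$. Their Fourier multipliers have squared moduli $s_j/s_1$, $|b|^2/s_1$ and $|a|^2/s_1$, respectively. Dividing Lemma 1 by $s_1$ and applying Parseval's identity, we get
$$\sum_{t\in\mathbb Z}Q_t\ge\frac\varepsilon{36}\max\Big\{\sum_{t\in\mathbb Z}\|g_t\|^2,\ \sum_{t\in\mathbb Z}\|d_{t+1}-d_t\|^2\Big\}. \tag{7}$$

*Step 2: convexity.* Inequality (1) gives $\|\nabla F(x)\|^2\le2\ell F(x)$, and
$$I_t\ge2F(e_t)-2F(e_{t-1})\quad(1\le t\le T),\qquad I_{T+1}=-\frac{\|g_T\|^2}\ell\ge-2F(e_T).$$
Also $I_t=0$ for $t>T+1$.

Averaging does not increase the $\ell^2$ norm, so $\sum_{t<0}\|g_t\|^2\le4W_0$. Together with $\|g_0\|^2\le4F(e_0)$, this gives $\sum_{t\le0}\|g_t\|^2\le4E_0$. Since $\sum_{t\le0}\|d_t\|^2\le E_0$, Cauchy–Schwarz yields $\sum_{t\le0}I_t\ge-4E_0-16E_0$. Therefore
$$\sum_{t\le T}I_t\ge2F(e_T)-22E_0,\qquad\sum_{t\in\mathbb Z}I_t\ge-22E_0.$$

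The quantity $K_t$ is nonnegative and vanishes for $t\le-k$. Summing (6) over $\mathbb Z$ thus gives $\sum_tQ_t\le22E_0$. By (7),
$$\sum_t\|g_t\|^2\le\frac{792E_0}\varepsilon,\qquad\sum_t\|d_{t+1}-d_t\|^2\le\frac{792E_0}\varepsilon. \tag{8}$$
Summing (6) only over $t\le T$, and using $-Q_t\le\|d_{t+1}-d_t\|^2$, gives
$$2F(e_T)+K_{T+1}\le814E_0/\varepsilon. \tag{9}$$

*Step 3: part (a).* We return to the original sequences, keeping the convention $d_t=0$ for $t\le-k$. As $T$ was arbitrary, (8) proves the gradient bound. Suppose that the minimizer is unique, and let $r>0$. For $\|x\|\ge r$, convexity and compactness give
$$\|\nabla h(x)\|\ge\frac{h(x)}{\|x\|}\ge\frac1r\min_{\|y\|=r}h(y)>0.$$
Since $\nabla h(e_t)\to0$, we conclude that $e_t\to0$.

*Step 4: summing the errors.* Let $m=\eta\mu>0$ and $G=\sum_{t\ge0}\|g_t\|^2$. Strong convexity gives $m\|e_t\|\le\|g_t\|$. So $e_t$ is square summable, and
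$$F(e_t)\le\langle g_t,e_t\rangle\le\|g_t\|^2/m.$$
By (3),
$$2\langle g_t,e_t\rangle=\|e_t\|^2-\|e_{t+1}\|^2+\|d_{t+1}\|^2+\frac{\|e_t\|^2-\|e_{t-k}\|^2}k+k\|\bar d_t\|^2.$$
Sum this over $t\ge0$. For the boundary terms, use $\|e_{-j}\|^2\le2\|e_0\|^2+2kW_0$ for $1\le j\le k$, and $\|e_0\|^2\le2F(e_0)/m$. The result is
$$k\sum_{t\ge0}\|\bar d_t\|^2\le\frac{2G+2F(e_0)}m+2kW_0.$$
Since $d_{t+1}=\bar d_t-g_t$, we also have
$$\sum_{t\ge0}W_t\le kW_0+2k\sum_{t\ge0}\|\bar d_t\|^2+2kG.$$
Combining these bounds with (8),
$$\sum_{t\ge0}E_t\le5\Big(k+\frac1m\Big)(G+E_0)\le ME_0,\qquad M=\frac{4000}\varepsilon\Big(k+\frac1m\Big). \tag{10}$$

*Step 5: part (b).* We have $W_t\le2K_t+2K_{t-\lceil k/2\rceil}$, and $K_t\le E_0$ for $t\le0$. So (9) gives $E_t\le BE_0$ with $B=3663/\varepsilon$. The recursion is time invariant, so this bound and (10) also hold from any starting time $s$.

We finish with the standard passage from summability to exponential decay. The tails $S_s=\sum_{t\ge s}E_t$ satisfy $S_s\le M(S_s-S_{s+1})$, and hence $S_s\le Me^{-s/M}E_0$. For $t\ge\lfloor M\rfloor$, average the inequality $E_t\le BE_s$ over $t-\lfloor M\rfloor\le s\le t$. This gives
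$$E_t\le\frac BM\,S_{t-\lfloor M\rfloor}\le Be^{1-t/M}E_0.$$
For smaller $t$, the final bound follows from $E_t\le BE_0$. Since $3663e<10^4$, part (b) follows. ∎

The bound in (b) is uniform over shapes. A perturbation argument therefore lets the shape change slowly, and it identifies exactly which comparators can be tracked.

**Corollary 1** *Let $k\ge3$, $\mu>0$ and $0<\eta<2/L$. There are $\delta,C'>0$, depending only on $k,\eta,\mu,L$, with the following property. Suppose that $h_t\in\mathcal F_{\mu,L}$ and $\|\nabla h_{t+1}(x)-\nabla h_t(x)\|\le\delta\|x\|$ for all $t,x$. For an arbitrary comparator, let $\Delta_t=\theta_{t+1}-2\theta_t+\theta_{t-1}$. Then $\widehat\theta_t-\theta_t\to0$ if and only if $\Delta_t\to0$. Moreover,*
$$R_T(\boldsymbol\theta)\le C'\Big(\|\mathbf e_0\|^2+\sum_{t=1-k}^{T-1}\|\Delta_t\|^2\Big).$$

**Proof** All constants below depend only on $k,\eta,\mu,L$. For a general comparator, (3) becomes
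$$d_{t+1}=\bar d_t-g_t-\xi_t,\qquad\xi_t=\sum_{j=0}^{k-1}\frac{k-j}k\Delta_{t-j}.$$
Write this as $\mathbf e_{t+1}=\Lambda_t(\mathbf e_t)-(\xi_t,0,\dots,0)$. The maps $\Lambda_t$ fix $0$, have a common Lipschitz constant $P\ge1$, and satisfy $\|\Lambda_t(\mathbf x)-\Lambda_s(\mathbf x)\|\le\eta\delta|t-s|\,\|\mathbf x\|$.

The quantity $E_t$ is comparable to $\|\mathbf e_t\|^2$, uniformly over $\mathcal F_{\mu,L}$. So Theorem 1(b) provides an $N$ such that $\|\Lambda_s^N(\mathbf x)\|\le\frac14\|\mathbf x\|$ for all $s$ and $\mathbf x$. The deviations $r_j=\|\mathbf e_{s+j}-\Lambda_s^j(\mathbf e_s)\|$ satisfy $r_0=0$ and
$$r_{j+1}\le Pr_j+\eta\delta jP^j\|\mathbf e_s\|+\|\xi_{s+j}\|.$$
Taking $\delta=1/(4\eta N^2P^N)$, we get
$$\|\mathbf e_{s+N}\|\le\tfrac12\|\mathbf e_s\|+P^N\sum_{j=0}^{N-1}\|\xi_{s+j}\|.$$
Iterate this, and use the Lipschitz bound inside the last block. This yields
$$\|\mathbf e_t\|\le C_1\Big(2^{-t/N}\|\mathbf e_0\|+\sum_{s=0}^{t-1}2^{-(t-s)/N}\|\xi_s\|\Big).$$
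Thus $\Delta_t\to0$ implies $e_t\to0$. The regret bound follows from $h_t(e_t)\le\frac L2\|e_t\|^2$ and Young's convolution inequality.

Conversely, $e_t\to0$ implies $\xi_t\to0$. The definition of $\xi_t$ is a linear recursion for $\Delta_t$ with input $\xi_t$. Its characteristic polynomial is $z^kb(z)/(z-1)$, whose roots lie in the open unit disc. Hence $\Delta_t\to0$. ∎

## 5 Adversarial Losses

The results above assume that $k\ge3$ and that the shape is fixed or changes slowly. We now show what happens without each assumption, starting with the window.

**Theorem 2** *Let $k=2$ and $\mu>0$. Suppose that the comparator is linear and the losses are rigid.*

*(a) If $\kappa<25$, then every sufficiently small $\eta>0$ gives linear convergence $e_t\to0$ for all $h\in\mathcal F_{\mu,L}$ and all initial windows.*

*(b) If $\kappa\ge25$ and $n\ge2$, then for every $\eta>0$ there are $h\in\mathcal F_{\mu,L}$ and an initial window for which $e_t\not\to0$.*

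**Proof** Put $m=\eta\mu$ and $\ell=\eta L$. For $z=e^{i\omega}$ and $y=1-\cos\omega$, direct calculation gives
$$a(z)=y(3-y)-iy\sin\omega,\qquad\operatorname{Re}\big[(a(z)-m)(1-z)\big]=y(y-m).$$
Both parts depend on the sign of
$$\Psi(y)=|a(z)-m|^2-(\ell-m)(y-m)=y^2(9-4y+2m)-(\ell+5m)y+m\ell.$$

*A convergence test.* We claim that the convergence is linear if $m<2$ and $\Psi>0$ on $[0,2]$. By increasing $L$ slightly, we may assume $\ell>m$. The function $\phi=\eta h-\frac m2\|\cdot\|^2$ is convex, is minimized at $0$, and has $(\ell-m)$-Lipschitz gradient.

Fix $T\ge0$. Keep $e_t$ for $-2\le t\le T+1$, set $e_t=0$ for $t<-2$, and define
$$u_t=(\tfrac32-m)e_t-e_{t+1}-\tfrac12e_{t-2}.$$
Continue $e_t$ so that $u_t=0$ for $t>T$. The continuation decays geometrically. Indeed, for $z^3-(\frac32-m)z^2+\frac12$, Jury's stability conditions [Cho11] are $|m-1|<1$ and $|\frac32-m|<\frac32$, and both hold.

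We have $u_t=\nabla\phi(e_t)$ for $0\le t\le T$. As in Step 2 of Theorem 1, inequality (1) shows that
$$J_t=2\langle u_t,e_t-e_{t-1}\rangle-\frac{\|u_t-u_{t-1}\|^2}{\ell-m}$$
satisfies $\sum_{t\ge1}J_t\ge-2\phi(e_0)$. At most four terms with $t\le0$ are nonzero, and each is $O(\|\mathbf e_0\|^2)$. Here and below, the constants depend only on $m$ and $\ell$.

The quadratic form $\sum_{t\in\mathbb Z}J_t$ in the sequence $e$ has the Fourier symbol
$$2y(y-m)-\frac{2y\,|a(z)-m|^2}{\ell-m}=-\frac{|1-z|^2\,\Psi(y)}{\ell-m}.$$
By Parseval's identity, $\sum_t\|e_t-e_{t-1}\|^2=O(\|\mathbf e_0\|^2)$, uniformly in $T$. Along the original trajectory, $m\|e_t\|\le\|\bar d_t-d_{t+1}\|$, so $\sum_{t\ge0}\|\mathbf e_t\|^2=O(\|\mathbf e_0\|^2)$. This holds from every starting time, so the tails decay geometrically as in Step 5. The claim follows.

*Part (a).* By enlarging $L$ if necessary, assume $1<\kappa<25$. Then $(\kappa+5)^2<36\kappa$, so there is $y_0\in(0,2)$ with $(\kappa+5)^2<4\kappa(9-4y_0)$. We have
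$$\Psi(y)\ge(9-4y)y^2-(\kappa+5)my+\kappa m^2.$$
For $y\le y_0$, this is positive by the choice of $y_0$. For $y_0\le y\le2$, it is at least $y(y-30m)+\kappa m^2$, which is positive when $m\le y_0/30$. The test applies.

*Cycles.* Suppose that $\ell>m$ and $\Psi(y_N)\le0$ for some $N\ge3$, where $y_N=1-\cos(2\pi/N)$. Identify $\mathbb R^2$ with $\mathbb C$, and let $z=e^{2\pi i/N}$ and $\beta=a(z)-m$. At each point $z^j$, prescribe the value $0$ and the gradient $\beta z^j$. By symmetry, the conditions (1) with constant $\ell-m$ reduce to
$$\operatorname{Re}\beta+\operatorname{Im}\beta\,\cot\frac{j\pi}N\ge\frac{|\beta|^2}{\ell-m},\qquad1\le j<N.$$
Since $\operatorname{Im}\beta\le0$, the left side is smallest at $j=1$, where it equals $y_N-m$. So all the conditions follow from $\Psi(y_N)\le0$, and an interpolant $\phi$ exists.

Average $\phi$ over the $N$ rotations and subtract its value at $0$. This preserves the prescribed gradients and gives $\min\phi=\phi(0)=0$. Then $h=(\phi+\frac m2|\cdot|^2)/\eta$ belongs to $\mathcal F_{\mu,L}$, and $e_t=z^t$ solves (3). For $n>2$, add $\frac\mu2\|\cdot\|^2$ in the remaining coordinates.

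*Part (b).* Passing to a subclass, assume $\ell=25m$. If $\ell\ge2$, use (4). Otherwise $y_*=5m/3$ is less than $y_6=\frac12$, so there is $N\ge6$ with $y_{N+1}\le y_*\le y_N$. We can rewrite
$$\Psi(y)=9(y-y_*)^2-y^2\big(4y-\tfrac65y_*\big).$$
Since $y_N=2\sin^2(\pi/N)$, concavity of the sine gives
$$y_N\ge\frac{18}{N^2},\qquad\frac{y_{N+1}}{y_N}\ge\frac{N^2}{(N+1)^2}\ge1-\frac2N.$$
Hence $\Psi(y_N)/y_N^2\le36/N^2-\frac{14}5y_N<0$, and a cycle exists. ∎

When $m=\ell\in(0,2)$, we have $\Psi=|a(z)-m|^2>0$, because the only real values of $a$ on the unit circle are $0$ and $2$. So the convergence test also recovers the case $k=2$ of the theorem in [DB].

We turn to losses that change shape arbitrarily. The simulations of [DB] showed diverging spirals under adversarial updates, which disappeared when the window was widened. For gradient updates, we can say exactly how wide the window must be. Let
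$$A=1+\frac1k,\qquad q=A\,\frac{\kappa-1}{\kappa+1},\qquad\eta_*=\frac{2A}{L+\mu},$$
and let $\rho$ be the unique positive solution of
$$\rho-\frac{\rho^{-k}}k=q. \tag{11}$$
The left side is increasing and equals $A\frac{k-1}{k+1}$ at $\rho=1$. So $\rho<1$ exactly when $\kappa<k$, and $\rho=1$ when $\kappa=k$.

**Theorem 3** *Let $k\ge2$ and $\mu>0$, and let the comparator be linear.*

*(a) If $\kappa<k$ and $\eta=\eta_*$, then for all shapes $h_t\in\mathcal F_{\mu,L}$ and every initial window,*
$$\|e_t\|\le\rho^t\max_{0\le j\le k}\|e_{-j}\|.$$

*(b) Let $n\ge2$. For every $\eta>0$ there are quadratic shapes $h_t\in\mathcal F_{\mu,L}$, a cold start and a constant $c>0$ such that $\|\mathbf e_t\|\ge c\min\{\rho,1\}^t$ for all $t\ge0$. If $\kappa>k$, they can be chosen so that $\|\mathbf e_t\|$ grows exponentially.*

The lower bound has to defeat every step size. It requires locating a root of a complex trinomial, a subject studied in general in [KM11, CFJ24]. We prove the statement we need directly.

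**Lemma 2** *If $\kappa\le k$, then for every $\eta>0$ there is $z\in\mathbb C$ such that*
$$|z|\ge\rho\qquad\text{and}\qquad\Big|\frac{a(z)}\eta-\frac{L+\mu}2\Big|\le\frac{L-\mu}2.$$

**Proof** Let $\tau=\eta/\eta_*$ and $p(z)=A-a(z)=z+z^{-k}/k$. We need $p(z)$ to lie in the closed disc $B_\tau$ with center $A(1-\tau)$ and radius $\tau q$. Note that $\rho\le1$ and $q/A\le\frac{k-1}{k+1}$.

First suppose $\tau\le1$. For $0\le\varphi\le\pi/(k+1)$, let $U_j=\sin(j\varphi)/\sin\varphi$, with $U_j=j$ at $\varphi=0$. Put
$$r=\max\big\{\rho,\ (U_k/k)^{1/(k+1)}\big\},\qquad\sigma=r^{-k}/k.$$
Since $e^{-ik\varphi}=U_{k+1}-U_ke^{i\varphi}$, we have
$$p(re^{i\varphi})=\sigma U_{k+1}+\nu e^{i\varphi},\qquad\nu=r-\sigma U_k\ge0.$$
The continuous function $\sigma U_{k+1}$ equals $A$ at $\varphi=0$ and vanishes at $\varphi=\pi/(k+1)$. Choose $\varphi>0$ at which it equals $A(1-\tau)$. It remains to show that $\nu\le\tau q$.

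If $r>\rho$, then $\nu=0$. Suppose $r=\rho$. Concavity of the sine gives
$$\sin k\varphi-\sin\varphi=2\cos\frac{(k+1)\varphi}2\,\sin\frac{(k-1)\varphi}2\ge\frac{k-1}{k+1}\sin(k+1)\varphi.$$
Thus $U_k-1\ge\frac qAU_{k+1}$, and by (11),
$$\nu=q-\sigma(U_k-1)\le q-\frac qA\,\sigma U_{k+1}=\tau q.$$

Now suppose $\tau>1$. If $k$ is even, then $p(-\rho)=-q$, and the leftmost point of $B_\tau$ is at most $-q$. So that point equals $p(z)$ for some real $z\le-\rho$.

If $k$ is odd, then $p$ is an odd function, and it suffices to reach $-B_\tau$. For $\tau<2$, this disc contains $B_{2-\tau}$, which we have already handled. For $\tau\ge2$, its center is at least $A=p(1)$, so it equals $p(z)$ for some real $z\ge1$. ∎

**Proof of Theorem 3** (a) Every $h\in\mathcal F_{\mu,L}$ satisfies $\|\nabla h(x)-\frac{L+\mu}2x\|\le\frac{L-\mu}2\|x\|$. This is immediate if $L=\mu$. Otherwise, apply (1) to $h-\frac\mu2\|\cdot\|^2$ at the pairs $(x,0)$ and $(0,x)$, and add. With $\eta=\eta_*$, equation (3) then gives
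$$\|e_{t+1}\|\le q\|e_t\|+\frac1k\|e_{t-k}\|.$$
The bound follows by induction from (11).

(b) If $\kappa\le k$, take $z$ from Lemma 2. If $\kappa>k$, apply the lemma to parameters $\mu'$ and $L'=k\mu'$ with $\mu<\mu'<L'<L$. This gives $|z|\ge1$, with $a(z)/\eta$ in the interior of the disc with diameter $[\mu,L]$. We can then move $z$ slightly outward, so that $|z|>1$. In either case, $\lambda=a(z)/\eta$ lies in that closed disc. In particular $\lambda\ne0$.

Identify a plane containing $v$ with $\mathbb C$. On this plane, let
$$h_t(x)=\frac{L+\mu}4|x|^2+\frac12\operatorname{Re}\big(\overline{\zeta_t}\,x^2\big),\qquad\zeta_t=\Big(\lambda-\frac{L+\mu}2\Big)\frac{e_t}{\overline{e_t}},$$
with $\zeta_t=0$ if $e_t=0$. Add $\frac\mu2\|\cdot\|^2$ on the orthogonal complement. The Hessian on the plane has eigenvalues $\frac{L+\mu}2\pm|\zeta_t|$, which lie in $[\mu,L]$. Also $\nabla h_t(e_t)=\lambda e_t$. Errors that start in the plane therefore stay there and satisfy $e_{t+1}=p(z)e_t-e_{t-k}/k$. Consequently,
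$$Z_t=e_t-\frac1k\sum_{j=1}^kz^{j-k-1}e_{t-j}\qquad\text{satisfies}\qquad Z_{t+1}=zZ_t.$$

At a cold start, $e_{-j}=e_0+jv$. So $Z_0$ is an affine function of $e_0$ with slope $b(z)$. This slope is nonzero, because $(1-z)b(z)=\eta\lambda$. Choose $e_0$ with $Z_0\ne0$. Since $Z_t$ is a fixed linear function of $\mathbf e_t$, we get $\|\mathbf e_t\|\ge c|z|^t$ for some $c>0$. ∎

Lemma 2 also shows that the rate in Theorem 1 is nearly sharp. Take $h=\frac\mu2\|\cdot\|^2$ with $\eta\mu\le1$, and apply the first case of its proof with $L=\mu$. Then $q=\nu=0$, and we obtain a root of $a(z)=\eta\mu$ of modulus $r\ge k^{-1/(k+1)}$. Moreover, $A-\eta\mu=rU_{k+1}/U_k\le Ar$, so $r\ge1-\eta\mu$. For $\eta L\le1$, the time scale $k+1/(\eta\mu)$ in Theorem 1 is therefore correct up to a constant and a factor $\log k$ in its first term.

Several questions remain. For rigid losses and odd $k$, we have placed the critical value of $\eta L$ between $2$ and $2+2/k$ without determining it. The cycles in Theorem 2 use a particular initial window, and the threshold from a cold start could be different. Our lower bounds concern AMGD with a constant step size, so they do not cover step size schedules or other algorithms. It would also be interesting to know whether the Two Track method of [DB], which mixes drift-aware and drift-free predictions, can track changing shapes with a window shorter than the condition number.
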